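\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newcommand\RE{\mathbb{R}}
\newcommand\Po{\mathcal{P}}
\newcommand\Ba{\mathcal{B}}
\newcommand\Cut{\mathcal{C}}
\newcommand\one{\mathbf{1}}
\newcommand\tA{\mathsf{A}}
\newcommand\tD{\mathsf{D}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\lcp}{LCP}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\id}{id}
\numberwithin{equation}{section}

\begin{document}

\title[Catastrophes as LCPs]{Catastrophes as Linear Complementarity Problems: Robust Normal Forms for the Series $\tA_k$ and $\tD_k$}
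\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Bifurcations, catastrophe theory, linear complementarity problems, normal forms, topological equivalence.}

\begin{abstract}
Linear complementarity systems are often used as piecewise linear approximations of smooth systems. We show that, for the two infinite series $\tA_k$ and $\tD_k^{\pm}$ of simple singularities, they provide topologically exact models. These series contain Thom's seven elementary catastrophes. For each member we give an explicit matrix $M$ of order $k-1$, a permutation matrix plus a matrix of rank one. The problem $\lcp(M,q)$, with all the entries of $q$ as parameters, is globally topologically equivalent to the catastrophe map of the standard versal unfolding. The equivalence survives every sufficiently small perturbation of $M$, the order $k-1$ is the least possible, and $M$ can be replaced by a symmetric matrix. For the series $\tA_k$ the equivalence extends to the phase portraits of a scalar complementarity system. The proofs rest on a uniqueness principle for families of real divisors.
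\end{abstract}

\maketitle

\section{Introduction}

Diodes, mechanical contacts and the optimality conditions of quadratic programs are all described by complementarity relations. When the remaining equations are linear one obtains a linear complementarity problem (LCP) or, with dynamics, a linear complementarity system (LCS)~\cite{cottle,mcf}. In smooth models, the creation and destruction of equilibria is organized by a short list of singularities, which begins with Thom's seven elementary catastrophes~\cite{thom,arnold,golubitsky}. It is natural to ask whether these organizing centers exist in complementarity models.

Miranda-Villatoro, Casta\~nos and Franci~\cite{mcf,cmf} proposed LCSs as the setting for a systematic nonsmooth bifurcation theory. They reduced equilibrium bifurcations of an LCS to singularities of an LCP, introduced notions of equivalence and stability, and studied the problems of order two. In~\cite{cmf} they built a nonsmooth pleat of order two, the analogue of the cusp, and used it to design a pitchfork. Their argument for the generality of the setting is that smooth vector fields can be approximated by piecewise linear ones, which have complementarity representations~\cite{eaves}.

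Uniform approximation does not preserve a bifurcation diagram, however. Triangulation theorems~\cite{verona,shiota} give exact piecewise linear models of large classes of smooth maps, but they leave another difficulty. Writing such a model as an LCP introduces complementarity pairs, and each pair brings a parameter of its own, such as the threshold of a diode. The desired diagram then appears along a special slice of a larger parameter space, and a small error in the thresholds may destroy it. An exact and robust model requires much more. The \emph{whole} LCP, with every entry of $q$ free, must be equivalent to the smooth unfolding, and it must remain so when the matrix is perturbed.

The first contribution of this paper is to construct such models for all the singularities $\tA_k$ and $\tD_k^\pm$ (Theorem~\ref{thm:main}). Their matrices have the form $\Pi+\one c^\top$, with $\Pi$ the identity for $\tA_k$ and a transposition for $\tD_k^\pm$. They use one complementarity pair per unfolding parameter, which is optimal. Hence every local bifurcation of critical points in a generic family of potentials with at most four parameters is, topologically, an LCP of order at most four. To our knowledge, such models were previously available only for the fold and the cusp.

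The second contribution is the method. We recover a parameter space, up to homeomorphism, from the real divisors that occur in it and a collar condition (Lemma~\ref{lem:unique}). This lets us exchange one degree of a polynomial for one complementarity pair, and a family of hyperbolas for two pairs. The decomposition of spaces of polynomials by real divisors is classical; see Katz, Shapiro and Welker~\cite{ksw} and the references there. The closest uniqueness statement we know is Shapiro's theorem on discriminants of smooth convex curves~\cite{shapiro}. The rapidly growing weights in $c$, which let one term dominate at a time, are in the spirit of Viro's patchworking~\cite{viro}.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:background} recalls the two kinds of maps to be compared. The normal forms are given in Section~\ref{sec:forms}. Sections~\ref{sec:divisors} and~\ref{sec:reduction} contain the technical results, and Section~\ref{sec:application} applies them to the design of LCSs. The proofs are collected in the appendix.

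\section{Notation}\label{sec:notation}

We write $[x]^+$ for the componentwise positive part of $x$ and $\one$ for the vector of ones. For $T\subseteq\{1,\dots,n\}$, $\one_T$ is its indicator vector, $T^c$ is its complement, and $c(T)=\sum_{i\in T}c_i$. Two continuous maps are \emph{topologically equivalent}, $f\simeq g$, if $f=\varphi\circ g\circ\psi$ for some homeomorphisms $\varphi$ and $\psi$.

The space of monic real polynomials of degree $d$ in $y$ is $\Po_d$, and $\Po_d^0$ consists of those without a term in $y^{d-1}$. Translations of $y$ act on $\Po_d$ and identify it with $\Po^0_d\times\RE$. A \emph{divisor} $r$ of degree $m$ is an unordered $m$-tuple of real numbers $r_i$. These form a space $\Delta_m$. We write $r(y)$ for the multiplicity of $y$ in $r$, and always put
\[
 R(y)=\prod_{i=1}^m(y-r_i)\;.
\]
The divisor of real roots of a polynomial $P$ is $\dv P$.

\section{Complementarity systems and catastrophes}\label{sec:background}

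\subsection{Background on LCPs}

Given $M\in\RE^{n\times n}$ and $q\in\RE^n$, the problem $\lcp(M,q)$ asks for $z$ such that $0\le z\perp w=Mz+q\ge0$. The variable $x=w-z$ identifies the set of all pairs $(q,z)$, with $z$ a solution, with $\RE^n$. The projection $(q,z)\mapsto q$ then becomes
\[
 f_M(x)=[x]^+-M[-x]^+\;.
\]
Thus $f_M$ is the full bifurcation diagram of the problem. Consider also the LCS
\begin{equation}\label{eq:lcs}
 \dot\zeta=A\zeta+Bz\;,\qquad 0\le z\perp C\zeta+Dz+q\ge0\;,
\end{equation}
with $A$ nonsingular. Its equilibria are the points $\zeta=-A^{-1}Bz$, where $z$ solves $\lcp(M,q)$ with $M=D-CA^{-1}B$. If $D$ is a $P$-matrix, this correspondence identifies the projection of the equilibrium set onto the space of $q$ with $f_M$~\cite[Theorem 4.10]{mcf}.

\subsection{Catastrophe maps}

The \emph{catastrophe map} of a family of potentials is the projection of its set of critical points onto the parameter space. The standard versal unfoldings with $n$ parameters are~\cite{arnold}
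\begin{align*}
 \tA_{n+1}&:\ y^{n+2}+u_ny^n+\dots+u_1y\;, && n\ge1\;,\\
 \tD^\eps_{n+1}&:\ \xi^2y+\eps y^n+u_{n-1}y^{n-1}+\dots+u_1y+u_0\xi\;, && n\ge3,\ \eps=\pm1\;.
\end{align*}
After rescaling, their catastrophe maps $\kappa$ are the projections
\begin{align}
 \{(p,y)\mid p(y)=0\}&\longrightarrow\{p\in\Po^0_{n+1}\}\;,\label{eq:kA}\\
 \{(p,\omega,\xi,y)\mid \xi y=\omega,\ \xi^2+p(y)=0\}&\longrightarrow\{(p,\omega)\in\eps\Po_{n-1}\times\RE\}\;.\label{eq:kD}
\end{align}
In both cases the source and the target are copies of $\RE^n$.

\section{Normal forms}\label{sec:forms}

\begin{defn}\label{defn:forms}
The \emph{complementarity normal form} of each of the above singularities is the matrix $M=\Pi+\one c^\top\in\RE^{n\times n}$ specified as follows.
\begin{enumerate}[i)]
\item For $\tA_{n+1}$, $\Pi=I$ and $c_i=(-2)^i$ for all $i$.
\item For $\tD^\eps_{n+1}$, $\Pi$ exchanges the last two coordinates, $c_i=(-2)^i$ for $i\le n-2$, and $c_{n-1}=c_n=\eta:=\eps(-1)^n/4$.
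\end{enumerate}
\end{defn}

\begin{thm}\label{thm:main}
Let $\kappa$ be the catastrophe map of $\tA_{n+1}$, $n\ge1$, or of $\tD^\eps_{n+1}$, $n\ge3$, and let $M$ be its complementarity normal form. Then $f_N\simeq\kappa$ for every $N$ in a neighborhood of $M$ in $\RE^{n\times n}$.
\end{thm}

The equivalence is global. It matches every branch of solutions, every fold and cusp, and every coincidence of several bifurcations at one parameter value. Table~\ref{tab:thom} lists the first cases.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
Catastrophe & Type & $\Pi$ & $c^\top$\\ \hline
Fold & $\tA_2$ & $I$ & $(-2)$\\
Cusp & $\tA_3$ & $I$ & $(-2,4)$\\
Swallowtail & $\tA_4$ & $I$ & $(-2,4,-8)$\\
Butterfly & $\tA_5$ & $I$ & $(-2,4,-8,16)$\\
Hyperbolic umbilic & $\tD_4^+$ & $(2\,3)$ & $(-2,-1/4,-1/4)$\\
Elliptic umbilic & $\tD_4^-$ & $(2\,3)$ & $(-2,1/4,1/4)$\\
Parabolic umbilic & $\tD_5$ & $(3\,4)$ & $(-2,4,1/4,1/4)$
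\end{tabular}
\caption{Thom's seven catastrophes as matrices $\Pi+\one c^\top$.}
\label{tab:thom}
\end{table}

\begin{exmp}
Let $n=3$, $q=(b,q',q'')$ and $y=-c^\top z$. For the two umbilics, the possible values of $y$ at a solution are $0$, $2b$, $q'$ and $q''$. The hyperbolic umbilic has four solutions on the single cone $0<q',q''<2b$. The elliptic umbilic has four solutions on the two triangular cones $q',q''<0<b$ and $q',q''>2b>0$. These are the two three-cusped pyramids of the classical picture.
\end{exmp}

No model with fewer pairs exists, even if dummy parameters are allowed on both sides.

\begin{prop}\label{prop:minimal}
Let $\kappa$ be as in Theorem~\ref{thm:main} and let $N$ be a square matrix of any order. Suppose that the germ of $f_N\times\id_{\RE^i}$ at $(x,0)$ is topologically equivalent to the germ of $\kappa\times\id_{\RE^j}$ at the origin. Then at least $n$ coordinates of $x$ vanish.
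\end{prop}

Catastrophes come from potentials, and the normal forms can be chosen to come from potentials too.

\begin{cor}\label{cor:symmetric}
Theorem~\ref{thm:main} also holds with $M$ replaced by a suitable symmetric matrix $S$ of order $n$. Thus $\kappa$ is equivalent to the diagram of Karush--Kuhn--Tucker points of $\frac12z^\top Sz+q^\top z$ on $\RE^n_+$.
\end{cor}

\section{Equivalence of families of divisors}\label{sec:divisors}

We shall compare parameter spaces by recording where the real solutions lie and with what multiplicities.

\begin{defn}\label{defn:model}
A \emph{system of labels} of degree $d$ consists of metrizable spaces $\Lambda_m$, for $0\le m\le d$ and $m\equiv d\pmod 2$, and a reflexive relation $\preceq$ on their disjoint union. The \emph{level} of $\lambda\in\Lambda_m$ is $m$. If $\lambda\preceq\lambda'$ and $\lambda\ne\lambda'$, we require $\lambda'$ to have the higher level.

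Let $\Ba$ be a metrizable space and let $\tau$ assign a label to each of its points, not necessarily continuously. Put
\[
 E_m=\{(\lambda,b)\in\Lambda_m\times\Ba\mid\lambda\preceq\tau(b)\}\;,\qquad
 \partial E_m=\{(\lambda,b)\in E_m\mid\lambda\ne\tau(b)\}\;.
\]
We call $(\Ba,\tau)$ a \emph{model} if:
\begin{enumerate}[(M1)]
\item each projection $E_m\to\Ba$ is proper;
\item the projection $E_d\to\Lambda_d$ is a homeomorphism;
\item for each $m<d$ there is a \emph{collar}, that is, a homeomorphism $\partial E_m\times[0,\infty)\to E_m$ that preserves $\lambda$ and is the identity on $\partial E_m\times\{0\}$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:unique}
For any two models $(\Ba,\tau)$ and $(\Ba',\tau')$ of one system of labels, there is a homeomorphism $H:\Ba\to\Ba'$ with $\tau'\circ H=\tau$. If a group acts on the labels and on both models, respecting $\preceq$, $\tau$, $\tau'$ and the collars, then $H$ can be taken equivariant.
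\end{lem}

All our collars come from the next criterion.

\begin{lem}\label{lem:collar}
Let $E$ be closed in $X\times\RE$, let $\partial E\subseteq E$, and write $e+t$ for translation in the last factor. Suppose that:
\begin{enumerate}[(a)]
\item $e+t\in E\setminus\partial E$ for all $e\in E$ and $t>0$;
\item $E\setminus\partial E$ is open in $X\times\RE$;
\item every line $\{x\}\times\RE$ meets both $E$ and its complement.
\end{enumerate}
Then $(e,t)\mapsto e+t$ is a homeomorphism from $\partial E\times[0,\infty)$ onto $E$.
\end{lem}

\begin{exmp}\label{exmp:poly}
Take $\Lambda_m=\Delta_m$, with $r\preceq r'$ when $r'-r$ is everywhere even and nonnegative. Then $(\Po_d,\dv)$ is a model. Indeed, $E_m$ consists of the pairs $(r,RW)$ with $W\in\Po_{d-m}$ nonnegative, and $\partial E_m$ is where $W$ has a real root. The collar is $W\mapsto W+t$.
\end{exmp}

\section{From polynomials to LCPs}\label{sec:reduction}

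\subsection{Exchanging one degree for one pair}

A \emph{scalar family} over $\Ba$ is a real function on $\Ba\times\RE$. A set of polynomials is a scalar family by evaluation. We write $g\approx g'$ if there is a homeomorphism $(b,y)\mapsto(H(b),h_b(y))$, with $H$ a homeomorphism and each $h_b$ increasing, such that
\[
 \sgn g(b,y)=\sgn g'(H(b),h_b(y))\;.
\]
The \emph{cut} of $g$ is the family over $\Ba\times\RE$ given by
\[
 \Cut g(b,s,y)=\begin{cases} g(b,y) & y<s\\ \min\{g(b,s),0\} & y=s\\ -1 & y>s\end{cases}\;.
\]
If $g\approx g'$ then $\Cut g\approx\Cut g'$, as one sees by sending $s$ to $h_b(s)$.

\begin{prop}\label{prop:cut}
For every $d\ge2$, $\Cut\Po^0_{d-1}\approx-\Po^0_d$.
\end{prop}

A cut can be implemented by one sufficiently steep complementarity pair. This leads to the family
\[
 g_k(b,y)=y+\sum_{i=1}^k(-2)^i[y-b_i]^+\;,\qquad b\in\RE^k\;.
\]

\begin{thm}\label{thm:scalar}
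For every $k\ge0$, $(-1)^kg_k\approx\Po^0_{k+1}$.
\end{thm}

\subsection{Exchanging the hyperbolas for two pairs}

In place of the hyperbolas $\xi y=\omega$ we use the curves
\[
 \Gamma(q',q'')=\{\xi=0,\ (y-q')(y-q'')\ge0\}\cup\{\xi\ge0,\ y=q'\}\cup\{\xi\le0,\ y=q''\}\;.
\]
Such a curve is a cross when $q'=q''$, and two disjoint right angles otherwise. For a continuous scalar family $g$ over $\Ba$, put
\[
 \Sigma_g=\{(b,q',q'',\xi,y)\mid(\xi,y)\in\Gamma(q',q''),\ |\xi|+g(b,y)=0\}\;,
\]
and let $\pi_g:\Sigma_g\to\Ba\times\RE^2$ be the projection. If $g\approx g'$, then $\pi_g\simeq\pi_{g'}$. To see this, apply $h_b$ to $q'$, $q''$ and $y$, keep the sign of $\xi$, and recover $|\xi|$ from the equation.

\begin{prop}\label{prop:gap}
Let $n\ge3$ and let $g$ be the family $\eps\Po^0_{n-1}$. Then $\pi_g$ is topologically equivalent to the catastrophe map of $\tD^\eps_{n+1}$.
\end{prop}

\subsection{Perturbations of the matrix}

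\begin{prop}\label{prop:robust}
Let $M$ be a complementarity normal form and let $N$ be sufficiently close to $M$.
\begin{enumerate}[i)]
\item For $\tA_{n+1}$, $f_N\simeq f_M$ through a source homeomorphism that preserves every orthant. In particular, $M$ is LCP-stable in the sense of~\cite{mcf}.
\item For $\tD^\eps_{n+1}$, $f_N\simeq\pi_g$ with $g=\eps(-1)^ng_{n-2}$.
\end{enumerate}
\end{prop}

\section{Application to the design of bifurcations}\label{sec:application}

The normal forms need very few states. Consider the systems
\begin{equation}\label{eq:sysA}
 \dot y=g_n(q,y)
\end{equation}
and, with $q=(b,q',q'')\in\RE^{n-2}\times\RE^2$,
\begin{equation}\label{eq:sysD}
\begin{aligned}
 \dot\xi&=\xi-[y+\xi-q']^++[y-\xi-q'']^+\;,\\
 \dot y&=g_{n-2}(b,y)+\eta\,[y+\xi-q']^++\eta\,[y-\xi-q'']^+\;.
\end{aligned}
\end{equation}
Both have the form~\eqref{eq:lcs} with $A=I$ and $D=I$. In each case $D-CA^{-1}B$ is the matrix of Definition~\ref{defn:forms}. By Theorem~\ref{thm:main}, their equilibrium diagrams are equivalent to the catastrophe maps of $\tA_{n+1}$ and $\tD^\eps_{n+1}$. This remains true after any sufficiently small change of $A$, $B$, $C$ and $D$.

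Thom's classification~\cite{thom,arnold} concerns generic smooth families of potentials, in any number of variables, with at most four parameters. It states that, near each degenerate critical point, the catastrophe map is smoothly equivalent to the product of an identity map and one of the seven maps in Table~\ref{tab:thom}. Theorem~\ref{thm:main} therefore gives the following.

\begin{cor}
For a generic smooth family of potentials with at most four parameters, the catastrophe map near each degenerate critical point is topologically equivalent to a germ of $f_M\times\id$, with $M$ one of the seven matrices in Table~\ref{tab:thom}.
\end{cor}

On a one-dimensional state space, such as a one-dimensional center manifold, the dynamics are reproduced as well.

\begin{cor}\label{cor:dynamics}
Let $G(u,y)$ be a smooth scalar function such that $G(0,\cdot)$ vanishes to order exactly $n+1\ge2$ at $0$. There are a sign and a continuous map $\bar q$ with the following property. Near $(u,y)=0$, a homeomorphism of $y$ depending continuously on $u$ takes the oriented phase portraits of $\dot y=G(u,y)$ to those of $\dot y=\pm g_n(\bar q(u),y)$.
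\end{cor}

For instance, the pitchfork and the winged cusp~\cite{golubitsky}, with all their unfoldings, need two pairs.

\section{Conclusions}

The catastrophe maps of the series $\tA_k$ and $\tD_k^\pm$ are, up to homeomorphism, LCPs of order $k-1$, and each is represented by an open set of matrices. A design whose equilibria are organized by one of these singularities can therefore be implemented with ideal diodes and linear elements. Small errors in the components do not change the topology of its full equilibrium diagram.

The equivalences are topological. They do not preserve straight parameter paths, and for $\tD_k^\pm$ they concern the equilibria and not the full phase portraits. We have not treated the exceptional singularities $\mathsf E_6$, $\mathsf E_7$ and $\mathsf E_8$, nor the non-gradient unfoldings of singularities of corank two.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
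Let $\Ba_m$ be the set of points whose label has level at least $m$. It is the union of the projections of the $E_i$ with $i\ge m$, so it is closed by (M1). We construct $H:\Ba_m\to\Ba'_m$ by descending induction. The projection $E_d\to\Ba_d$ is a proper bijection. Hence (M2) identifies both $\Ba_d$ and $\Ba'_d$ with $\Lambda_d$, which starts the induction.

Suppose that $H$ is defined on $\Ba_{m+2}$. Since it preserves labels, $(\lambda,b)\mapsto(\lambda,H(b))$ is a homeomorphism $\partial E_m\to\partial E'_m$. The collars extend it to a homeomorphism $E_m\to E'_m$ that preserves $\lambda$.

A point $b\in\Ba_m\setminus\Ba_{m+2}$ has the single preimage $(\tau(b),b)$ in $E_m$. The preimages of a point $b\in\Ba_{m+2}$ lie in $\partial E_m$, and all are sent to points over $H(b)$. So the homeomorphism descends to the projection of $E_m$ and extends $H$ to $\Ba_m$, preserving labels. The extension is continuous because $E_m\to\Ba$ is a closed map. Exchanging the two models gives a continuous inverse. No choices were made apart from the collars, so equivariance follows.
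\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collar}]
By (a), (c) and closedness, the line over $x$ meets $E$ in a half-line $[h(x),\infty)$. Its endpoint lies in $\partial E$ by (b), and its other points do not by (a). The function $h$ is lower semicontinuous because $E$ is closed, and upper semicontinuous by (b). Thus $E$ is the epigraph of a continuous function with graph $\partial E$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
We make $\Ba=\Po_{d-1}\times\RE$ a model for the labels of Example~\ref{exmp:poly}. Given $(p,s)$, let $\mu\ge0$ be the multiplicity of $p$ at $s$. Let $\tau(p,s)$ agree with $\dv p$ on $(-\infty,s)$ and vanish on $(s,\infty)$. At $s$, give it the odd one of the values $\mu,\mu+1$ if $p$ is positive just to the left of $s$, and the even one otherwise. For $r=\tau(p,s)$ we then have
\begin{equation}\label{eq:signcut}
 \sgn\Cut p(s,y)=-\sgn R(y)\quad\text{for all }y\;.
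\end{equation}
The degree of $r$ is at most $d$. Comparing signs at $-\infty$ shows that it has the parity of $d$.

Now let $r\in\Delta_m$ be arbitrary and put $f=-p/R$. Then $r\preceq\tau(p,s)$ if, and only if, $\supp r\subset(-\infty,s]$, $f\ge0$ on $(-\infty,s)$, and $f$ has no pole except possibly a simple one at $s$. Indeed, the sign condition says that $r$ and $\tau(p,s)$ have equal parities everywhere. Given this, $r(s)\le\tau(p,s)(s)$ is equivalent to $r(s)\le\mu+1$. Moreover, $r=\tau(p,s)$ exactly when $f$ is positive or infinite at every point of $(-\infty,s]$.

For $m\ge1$, put $\alpha=\max\supp r$. The conditions on the support and the poles become
\[
 f=v+\frac{K}{\alpha-y}\;,\qquad K\ge0\;,\quad s\ge\alpha\;,\quad K(s-\alpha)=0\;,
\]
with $v$ a polynomial. For $m=0$ we have $f=v=-p$, and we put $K=0$. All these conditions are closed. Since $\supp r$ consists of roots of $p$ and possibly $s$, (M1) follows. For $m=d$ they force $v=0$, $K=1$ and $s=\alpha$, which gives (M2).

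Let $m<d$. Then $v\in-\Po_{d-m-1}$ has odd degree and tends to $+\infty$ at $-\infty$. Put $a=K-(s-\alpha)$, or $a=-s$ if $m=0$. The coordinates $(r,a,v)$ embed $E_m$ as a closed subset of $\Delta_m\times\RE\times(-\Po_{d-m-1})$. We apply Lemma~\ref{lem:collar} to the translation $(a,v)\mapsto(a+t,v+t)$.

As $t$ increases, $s$ does not increase and $K$ does not decrease. Hence $f$ grows by at least $t$ on the new half-line $(-\infty,s]$, which proves (a). For (b), take a point of $E_m\setminus\partial E_m$. If $K>0$ there, the positivity of $(\alpha-y)v+K$ on $(-\infty,\alpha]$ persists nearby. If $K=0$, the positivity of $v$ on $(-\infty,s]$ persists, and the polar term can only add to it. Finally, $f$ is positive on $(-\infty,s)$ for large $t$, and negative somewhere on it for large $-t$. This proves (c).

Translations of $y$ respect all these data. Lemma~\ref{lem:unique} gives an equivariant homeomorphism $H:\Po_{d-1}\times\RE\to\Po_d$ with $\dv H(p,s)=\tau(p,s)$. By~\eqref{eq:signcut}, the cut of $p$ at $s$ has the same sign as $-H(p,s)$. Restrict $H$ to $\Po_{d-1}^0\times\RE$ and follow it by the translation that takes $H(p,s)$ into $\Po_d^0$. This is the induced homeomorphism of orbit spaces, and it gives the required equivalence.
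\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Put $G_k=(-1)^kg_k$, so that $G_0=y$ is the family $\Po_1^0$. For $k\ge1$, write $s=b_k$ and let $b$ denote the other parameters. Then
\[
 -G_k=G_{k-1}-2^k[y-s]^+\;.
\]
The slopes of $G_{k-1}$ are at most $2^k-1$, so those of $-G_k$ on $[s,\infty)$ are at most $-1$. Let $s^*$ be the zero of $G_k$ in $[s,\infty)$ if $G_{k-1}(b,s)\ge0$, and let $s^*=s$ otherwise. Let $\delta$ be half the distance from $(b,s)$ to the set $\{G_{k-1}\le0\}$. Both $s^*-s$ and $\delta$ are continuous, and they vanish together.

Map $[s-\delta,s^*]$ affinely onto $[s-\delta,s]$. Extend this map by the identity on the left and by a translation on the right. It moves points by at most $s^*-s$, so it depends continuously on the parameters even where $\delta=0$. It shows that $-G_k\approx\Cut G_{k-1}$. By induction and Proposition~\ref{prop:cut}, $-G_k\approx\Cut\Po_k^0\approx-\Po^0_{k+1}$.
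\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $d=n+1$. We restore the translation symmetry by replacing~\eqref{eq:kD} with
\begin{equation}\label{eq:smooth}
 \xi(y-s)=\omega\;,\qquad \xi^2+p(y)=0\;,\qquad p\in\eps\Po_{d-2}\;.
\end{equation}
We first compare the two half-spaces of parameters
\[
 \Ba'=\{(p,s,\omega)\mid\omega\ge0\}\;,\qquad\Ba=\{(p,s_1,s_2)\mid s_1\le s_2\}\;,
\]
with $p\in\eps\Po_{d-2}$ in both. At a level $m<d$ we put $\nu=0$ if $d-m=2$, and $\nu=1$ otherwise.

\emph{Step 1: the labels.}
A label of level $m$ is a pair $(r,J)$ with $r\in\Delta_m$ and $J=[\alpha,\beta]\subseteq[-\infty,\infty]$. Here $J$ is either a point at which $r\ge2$, or a \emph{gap}, that is, the closure of a component of $\{\eps R>0\}$. At level $d$ we admit only bounded $J$. The space $\Lambda_m$ is closed in $\Delta_m\times[-\infty,\infty]^2$. The labels with bounded $J$ form an open and closed subset, as do those with each kind of unbounded $J$. These cases can thus be treated separately.

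Write $(r,J)\preceq(r',J')$ when the following hold:
\begin{itemize}
\item $r'-r$ is everywhere even and nonnegative, and $J'\subseteq J$;
\item if $J'$ is a point and $J$ is a gap, then $r'-r$ is positive at that point.
\end{itemize}
If $r=r'$ these conditions force $J=J'$, so we have a system of labels.

\emph{Step 2: the labels of $\Ba'$.}
The polynomial $P=(y-s)^2p+\omega^2$ identifies $\Ba'$ with the set of pairs $(P,s)$ such that $P\in\eps\Po_d$, $P'(s)=0$ and $P(s)\ge0$. Let $\tau'=(\dv P,J)$, where $J=\{s\}$ if $\omega=0$, and $J$ is the gap containing $s$ otherwise. If all roots of $P$ are real, its critical point $s$ lies in their convex hull, so $J$ is bounded.

The set $E'_m$ is described by
\[
 P=\eps RW\;,\qquad W\in\Po_{d-m}\;,\quad W\ge0\;,\quad s\in J\;,
\]
with one more condition when $J$ is a gap. If $s$ is interior to $J$, the condition is $(RW)'(s)=0$. If $s$ is an endpoint, it is $W(s)=0$. Both cases amount to
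\begin{equation}\label{eq:polar}
 (W(s),W'(s))=\rho\,(\cos\theta,\sin\theta)\;,\quad\rho\ge0\;,\qquad\theta=-\arctan\sum_i\frac1{s-r_i}\;,
\end{equation}
where $\theta=-\pi/2$ at $s=\alpha$ and $\theta=\pi/2$ at $s=\beta$. The angle $\theta$ is jointly continuous in $s$ and the label as long as $\alpha<\beta$. For $m\ge1$ it is strictly increasing in $s$. Its range is $[-\pi/2,\pi/2]$ for a bounded gap, $[-\pi/2,0)$ if $\beta=\infty$, and $(0,\pi/2]$ if $\alpha=-\infty$. For $m=0$ it is zero.

It follows that $E'_m$ is closed in $\Lambda_m\times\Ba'$. As $\supp r$ consists of roots of $P$, (M1) holds. For $m=d$ we have $W=1$, so either $J$ is a point or $\theta=0$. This determines a unique $s\in J$. It is a locally bounded function of the label with closed graph, hence continuous. This proves (M2).

\emph{Step 3: the collars of $\Ba'$.}
Let $m<d$, $v(y)=W(s+y)$ and $\delta=\min\{1,\beta-\alpha\}$. Define
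\[
 \Theta=v+\delta\,(\cos\theta+y\sin\theta-\nu y^2\cos\theta)\in\Po_{d-m}\;,
\]
with $\Theta=v$ when $\delta=0$. This is continuous on $E'_m$. For $\delta>0$,
\begin{equation}\label{eq:disc}
 (\Theta(0),\Theta'(0))=(\rho+\delta)(\cos\theta,\sin\theta)\;.
\end{equation}
So for $m\ge1$ the label $\lambda$ and $\Theta$ determine $s$ and $v$.

For bounded $J$, take as ambient space the set of all pairs $(\lambda,\Theta)$. For a half-line $J$, restrict $\Theta'(0)$ to have the sign of $\theta$. For $m=0$, impose $\Theta'(0)=0$ and keep $s$ as an additional coordinate. In each case the map from $E'_m$ to the ambient space is continuous, injective and proper, hence a closed embedding. A point is outside $\partial E'_m$ exactly when $v>0$ on $\RE$. We apply Lemma~\ref{lem:collar} to $\Theta\mapsto\Theta+t$.

Condition (a) is clear for $\delta=0$. For $\delta>0$, the point~\eqref{eq:disc} moves horizontally to the right and stays outside the open disc of radius $\delta$. For $t>0$ we have $\rho>0$, $\cos\theta>0$, and
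\[
 \dot\rho=\cos\theta\;,\qquad\dot\theta=-\frac{\sin\theta}{\rho+\delta}\;,\qquad
 \dot v=\frac{\rho+\delta\,(\cos^2\theta+y\sin\theta\cos\theta+\nu y^2\sin^2\theta)}{\rho+\delta}\;.
\]
If $\nu=1$, then $\dot v>0$ on $\RE$, and (a) follows. If $\nu=0$, then $v=y^2+\rho y\sin\theta+\rho\cos\theta$. Its discriminant is $-\rho\Psi$ with $\Psi=4\cos\theta-\rho\sin^2\theta$. We have $\Psi\ge0$ at $t=0$, and
\[
 \dot\Psi=\frac{\sin^2\theta\,\bigl(4+(\rho-\delta)\cos\theta\bigr)}{\rho+\delta}\;.
\]
This is positive unless $\theta=0$, in which case $\Psi=4$. Again $v>0$ for $t>0$.

Where $v>0$ we have $\Theta(0)>0$ and $|(\Theta(0),\Theta'(0))|>\delta$. Nearby, \eqref{eq:disc} recovers $v$ continuously from $(\delta,\Theta)$, also at $\delta=0$. Positivity is an open condition in $\Po_{d-m}$, so (b) holds. For large $t$, the polynomial $v$ recovered from $\Theta+t$ differs from $\Theta+t$ by bounded coefficients, so it is positive. For large $-t$ we have $\Theta(0)+t<0$, which is impossible on $E'_m$. This proves (c), and $\Ba'$ is a model.

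\emph{Step 4: the labels of $\Ba$.}
Put $\tau(p,s,s)=(\dv((y-s)^2p),\{s\})$. For $s_1<s_2$, let $\sigma$ equal $\sgn p$ outside $[s_1,s_2]$ and $1$ inside. Let $\mu_i$ be the multiplicity of $p$ at $s_i$. Define a divisor $r^*$ that agrees with $\dv p$ outside $[s_1,s_2]$ and vanishes on $(s_1,s_2)$. At $s_i$ it takes the odd one of the values $\mu_i,\mu_i+1$ if $\sigma$ changes sign there, and the even one otherwise.

Then $\sigma=\sgn(\eps R^*)$ off a finite set. The degree of $r^*$ is at most $d$ and has the parity of $d$. Let $\tau=(r^*,J)$, with $J$ the gap containing $(s_1,s_2)$. If the degree is $d$, both $s_i$ lie in $\supp r^*$, so $J$ is bounded.

Let $(r,J)$ be any label in which $J$ is a gap, and put $f=p/(\eps R)$. We claim that $(r,J)\preceq\tau(p,s_1,s_2)$ if, and only if, $[s_1,s_2]\subseteq J$, $f\ge0$ outside $[s_1,s_2]$, and
\begin{equation}\label{eq:fractions}
 f=v+\frac{K_1}{\alpha-y}+\frac{K_2}{y-\beta}\;,\qquad K_i\ge0\;,\quad K_1(s_1-\alpha)=K_2(\beta-s_2)=0\;.
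\end{equation}
Here $v\in\Po_{d-m-2}$, or $v=0$ if $m=d$, and the terms belonging to infinite endpoints are omitted.

For $s_1<s_2$ the argument is that of Proposition~\ref{prop:cut}. The sign condition says that $r$ and $r^*$ have equal parities. Given this, $r\le r^*$ says that $f$ has at most simple poles, located at the $s_i$. A pole at $s_i$ forces $s_i$ to be an endpoint of $J$. For $s_1=s_2=s$, both sides of the claim say that $s\in J$ and that $f$ is a nonnegative polynomial, since a simple pole at $s$ would change its sign. This proves the claim. Moreover, $(r,J)=\tau$ exactly when
\begin{equation}\label{eq:interior}
 s_1<s_2\quad\text{and}\quad f\text{ is positive or infinite at every point outside }(s_1,s_2)\;.
\end{equation}

For bounded $J$, put $U=(y-\alpha)(y-\beta)f$. The conditions then read
\begin{gather*}
 U\in\Po_{d-m}\;,\qquad\alpha\le s_1\le s_2\le\beta\;,\\
 U(\alpha)(s_1-\alpha)=U(\beta)(\beta-s_2)=0\;,\qquad\eps Rp\ge0\ \text{outside }[s_1,s_2]\;.
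\end{gather*}
In this form they also describe $E_m$ when $J$ is a point. In that case the complement of $\partial E_m$ is given by $U>0$. The conditions are closed, and the same holds for unbounded $J$. Since $\supp r$ consists of roots of $p$ and the $s_i$, (M1) follows. For $m=d$ we get $U=1$, $s_1=\alpha$ and $s_2=\beta$, which gives (M2).

\emph{Step 5: the collars of $\Ba$.}
Let $m<d$. On a gap $J$ define strictly monotone functions by
\[
 \chi_1'(s)=-\tfrac12\min\{1,\beta-s\}\;,\qquad\chi_2'(s)=\tfrac12\min\{1,s-\alpha\}\;,
\]
with $\chi_1(\alpha)=0$ and $\chi_2(\beta)=0$. If the endpoint in question is infinite, make the function vanish at the other endpoint instead, or at $0$ if both are infinite. Put
\[
 a_i=K_i+\chi_i(s_i)\;,\qquad\tilde v=v-\nu(s_2-s_1)\;.
\]
By the complementarity in~\eqref{eq:fractions}, $a_i$ determines $K_i$ and $s_i$ continuously. For unbounded $J$, the coordinates $(\lambda,a_1,a_2,\tilde v)$ give a closed embedding of $E_m$, with $(a_1,a_2,\tilde v)\in\RE^2\times\Po_{d-m-2}$. We use the translation
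\begin{equation}\label{eq:flow}
 (a_1,a_2,\tilde v)\mapsto(a_1+t,a_2+t,\tilde v)\;.
\end{equation}
For bounded $J$, we combine the coordinates into
\begin{align*}
 \Theta&=(y-\alpha)(y-\beta)\tilde v+a_1(\beta-y)+a_2(y-\alpha)\\
 &=U-\nu(s_2-s_1)(y-\alpha)(y-\beta)+\chi_1(s_1)(\beta-y)+\chi_2(s_2)(y-\alpha)\;.
\end{align*}
The second expression extends continuously to $\alpha=\beta$, where $\Theta=U$. The resulting map to the space of pairs $(\lambda,\Theta)$, $\Theta\in\Po_{d-m}$, is injective and proper, hence a closed embedding. Here we use $\Theta\mapsto\Theta+t$. For $\alpha<\beta$ this is~\eqref{eq:flow} with $t$ replaced by $t/(\beta-\alpha)$.

We check (a), which is clear if $J$ is a point. Under~\eqref{eq:flow}, $s_1$ moves left until it reaches $\alpha$, and then $K_1$ grows at unit rate. Likewise $s_2$ moves right until it reaches $\beta$, and then $K_2$ grows. In particular $s_1<s_2$ for $t>0$. An orbit passes through at most three phases. Each phase takes a point of $E_m$ to points satisfying~\eqref{eq:interior} in any positive time:
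\begin{itemize}
\item Both $s_i$ move. Then $f=v$ increases strictly if $\nu=1$, and equals $1$ if $\nu=0$.
\item $K_1$ grows while $s_2$ moves, or symmetrically. Then $\dot s_2=2/\min\{1,s_2-\alpha\}$. If $\nu=1$, then $\dot f=\dot s_2+1/(\alpha-y)$, which is positive for $y<\alpha$ and for $y\ge s_2$. If $\nu=0$, the sign condition on $f$ reads $K_1\le s_2-\alpha$. It becomes strict because $\dot s_2\ge2$.
\item Both $K_i$ grow. Then $\dot f=(\beta-\alpha)/((y-\alpha)(y-\beta))$ is positive outside $J$.
\end{itemize}

For (b), first take a point satisfying~\eqref{eq:interior}. There $s_1<\beta$ and $s_2>\alpha$, so $s_i$, $K_i$ and $v$ are defined and continuous on an ambient neighborhood. If $K_1>0$ at the point, the positivity of $(\alpha-y)f$ on $(-\infty,\alpha]$ persists. If $K_1=0$, the positivity of $v+K_2/(y-\beta)$ on $(-\infty,s_1]$ persists, and the remaining term is nonnegative there. In both cases the monic polynomial $v$ of even degree controls large $|y|$. The half-line $[s_2,\infty)$ is treated in the same way.

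Next take a point with $\alpha=\beta$ and $U>0$. Nearby $\Theta>0$. When $\alpha<\beta$ this forces $a_1,a_2>0$, hence $s_1=\alpha$ and $s_2=\beta$. Then $U$ is close to $\Theta$ and remains positive. This proves (b).

For (c), let $t$ be large. If $J$ is bounded, then $s_1=\alpha$, $s_2=\beta$ and $U>0$. If $J$ is unbounded, then $v\ge1$ on $\RE$. When $J$ is the whole line this suffices. When $J=[\alpha,\infty]$, we use in addition that $K_1/(s_2-\alpha)\to1/2$, so \eqref{eq:interior} holds. The other half-line is symmetric. On the other hand, over a fixed gap $a_1+a_2\ge\chi_1(s_1)+\chi_2(s_1)$ is bounded below on $E_m$, and over a point $J$ we have $\Theta\ge0$. So every orbit leaves $E_m$ backwards in time. Hence $\Ba$ is a model.

\emph{Step 6: lifting to the solutions.}
All the collars commute with translations of $y$. Lemma~\ref{lem:unique} gives an equivariant homeomorphism $H:\Ba\to\Ba'$ that preserves labels. In particular it takes $\{s_1=s_2\}$ onto $\{\omega=0\}$, with $s=s_1$.

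Given $(p,q',q'')$, let $s_1\le s_2$ be $q',q''$ in increasing order, apply $H$, and give $\omega$ the sign of $q'-q''$. This is a homeomorphism of the full parameter spaces. Let $\Sigma=\Sigma_g$ for the family $g=\eps\Po_{d-2}$, and let $\Sigma'$ be the solution set of~\eqref{eq:smooth}. Both are proper over their parameter spaces.

Suppose that $q'\ne q''$. In both problems the $y$-coordinates of the solutions form the support of the common divisor, and there is one solution for each. Suppose that $q'=q''=s$. Then the label determines $\sgn p$ on all of $\RE$. Both problems have one solution for each real root of $p$. If $p(s)<0$, both also have two solutions with $y=s$ and opposite values of $\xi$. We obtain a bijection $L:\Sigma\to\Sigma'$ that preserves $y$ and, for these last two solutions, the sign of $\xi$.

By properness, $L$ is continuous at every solution that is determined by the parameters and $y$. Consider one of the remaining solutions, say with $\xi>0$. Nearby points of $\Sigma$ have $\xi>0$ and $y=q'$. There are three cases:
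\begin{itemize}
\item If $q'>q''$, then $y$ is the right endpoint of the gap. So $y>s$ and $\omega>0$.
\item If $q'<q''$, then $y$ is the left endpoint. So $y<s$ and $\omega<0$.
\item If $q'=q''$, the sign of $\xi$ is preserved by definition.
\end{itemize}
In all cases the image has $\xi>0$, so $L$ is continuous there too. A proper continuous bijection is a homeomorphism.

Finally, we pass to the orbit spaces of the translations. They are represented by $p\in\eps\Po^0_{n-1}$ on one side and by $s=0$ on the other. This gives the proposition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
In case i), put $Y=\RE^n$ and $c^0=c$. In case ii), put $Y=\{x\mid x_{n-1}x_n\ge0\}$, and obtain $c^0$ from $c$ by setting the last two entries to zero. Let
\[
 f_0(x)=f_\Pi(x)-\bigl((c^0)^\top[-x]^+\bigr)\one\;.
\]
The hyperplanes $x_i=x_j$ and $x_i=0$ cut the source into simplicial cones, generated by vectors $\pm\one_T$. The hyperplanes $q_i=q_j$ cut the target into cones, each generated by $\pm\one$ and $n-1$ vectors $\one_T$. On each orthant in $Y$, $f_\Pi$ is $I$ or $\Pi$. So $f_0$ maps each source cone in $Y$ linearly into a target cone. On the generators,
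\[
 f_0(\one_T)=\one_T\;,\qquad f_0(-\Pi\one_T)=\one_{T^c}-(1+c^0(T))\one\;.
\]

For $T\ne\emptyset$ we look for $z_T$ supported on $\Pi T$ and $w_T$ supported on $T^c$ such that
\begin{equation}\label{eq:rays}
 w_T+Nz_T=(1+c^0(T))\one\;.
\end{equation}
The number $1+c^0(T)$ is an odd integer, and $1+c(T)$ differs from it by at most $1/2$. For $N=M$ the square system~\eqref{eq:rays} has determinant $\pm(1+c(T))\ne0$. Its solution is
\[
 z_T=\gamma_T\Pi\one_T\;,\qquad w_T=\gamma_T\one_{T^c}\;,\qquad\gamma_T=\frac{1+c^0(T)}{1+c(T)}>0\;.
\]
For $N$ near $M$, the solution is close to this one and has the same supports.

Define $\psi$, linear on the source cones, and $\varphi$, linear on the target cones, by
\[
 \psi(-\Pi\one_T)=-z_T\;,\qquad\psi(\one_{T^c})=\varphi(\one_{T^c})=w_T\;,\qquad\psi(\one)=\varphi(\one)=\one\;.
\]
For $N=M$ these maps rescale generators by positive factors, so they are bi-Lipschitz homeomorphisms. For $N$ near $M$ they change by maps with small Lipschitz constants, so they remain homeomorphisms. The map $\psi$ preserves the sign of every coordinate, and hence maps each face of each orthant onto itself. By~\eqref{eq:rays},
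\begin{equation}\label{eq:conj}
 f_N\circ\psi=\varphi\circ f_0\quad\text{on }Y\;,
\end{equation}
because both sides are linear on each cone and agree on its generators. This proves i).

In case ii), write $q=(b,q',q'')$ and note that $g=\sgn(\eta)g_{n-2}$. The map $f_\Pi$ is an involution of $Y$. Hence $x=f_\Pi(q-y\one)$ identifies the part $\xi=0$ of $\Sigma_g$ with $Y$, and turns $\pi_g$ into $f_0$ there. The rest of $\Sigma_g$ lies in two arms. The arm $\{\xi\ge0,\ y=q'\}$ projects homeomorphically onto
\[
 Q=\{q\mid\eta\,g_{n-2}(b,q')\le0\}\;.
\]
It is attached to $Y$ along the boundary of $X=\{x\mid x_{n-1}\le0\le x_n\}$, and $f_0(\partial X)=\partial Q$. Adding $t\one$ to $q$ adds $t$ to $g_{n-2}(b,q')$. So $\partial Q$ is a graph over $\RE^n/\RE\one$, and $Q$ is the side that contains $-\eta\one$.

On $X$, the map $f_N$ is linear in the last two variables. Let $F_N$ be its extension to $\RE^n$ by the same formula. The equation $F_M(x)=q$ has the unique solution
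\[
 x_i=b_i-q'\ \ (i\le n-2)\;,\qquad x_{n-1}=g_{n-2}(b,q')/\eta\;,\qquad x_n=q''-q'-x_{n-1}\;.
\]
Thus $F_M$ is a bi-Lipschitz homeomorphism and $-\eta\one$ is interior to $F_M(X)$. Both properties pass to $F_N$ for $N$ near $M$.

By~\eqref{eq:conj}, $F_N(\partial X)=\varphi(\partial Q)$. Each of $F_N(X)$ and $\varphi(Q)$ is the closure of the component of the complement of this hypersurface that contains $-\eta\one$. So they are equal, and $F_N^{-1}\circ\varphi$ maps $Q$ homeomorphically onto $X$. By~\eqref{eq:conj}, it agrees with $\psi$ where the arm is attached. The other arm is treated by exchanging the last two coordinates. The three maps glue to a homeomorphism $\hat\psi:\Sigma_g\to\RE^n$ with $f_N\circ\hat\psi=\varphi\circ\pi_g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\tA_{n+1}$, put $y=-c^\top z$. The problem $\lcp(M,q)$ becomes $z_i=[y-q_i]^+$ together with $g_n(q,y)=0$. So $f_M$ is equivalent to the projection of the zero set of $g_n$ onto the space of $q$. By Theorem~\ref{thm:scalar} this projection is equivalent to~\eqref{eq:kA}. Proposition~\ref{prop:robust}~i) extends the conclusion to nearby $N$.

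For $\tD^\eps_{n+1}$, Theorem~\ref{thm:scalar} gives $\eps(-1)^ng_{n-2}\approx\eps\Po^0_{n-1}$. The conclusion follows from Propositions~\ref{prop:robust}~ii) and~\ref{prop:gap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimal}]
Define the \emph{real multiplicity} of a map $f$ at $x$ as
\[
 \inf_V\,\sup_q\,|V\cap f^{-1}(q)|\;,
\]
where $V$ runs over the neighborhoods of $x$. It is a topological invariant and is unchanged by products with identity maps.

For $\kappa$ it equals $n+1$ at the origin and nowhere else. This is clear for~\eqref{eq:kA}. For~\eqref{eq:kD}, put $P=y^2p+\omega^2$. If $n+1$ solutions merge, then $P$ tends to $\eps(y-y_0)^{n+1}$, and $P'(0)=0$ forces $y_0=0$. Conversely, take $P\in\eps\Po_{n+1}$ with $n+1$ distinct small real roots, and translate a positive local maximum to $0$. This gives $n+1$ solutions near the origin.

So the points of real multiplicity $n+1$ of $\kappa\times\id$ form a subspace of codimension $n$. On the other hand, the germs of $f_N$ at two points with the same sign vector differ by translations. Hence the real multiplicity of $f_N\times\id$ is constant near $(x,0)$ on a subspace whose codimension is the number of zero coordinates of $x$. By invariance of domain this number is at least $n$.
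\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:symmetric}]
Positive diagonal scalings and principal pivotal transforms preserve the topological type of $f_M$~\cite[proofs of Corollaries 5.8 and 5.10]{mcf}. They are local homeomorphisms of the space of matrices, so it suffices to reach a symmetric matrix with them.

The matrix $\diag(c)M=\diag(c)\Pi+cc^\top$ is symmetric. List the indices in $T=\{i\mid c_i<0\}$ last. Then
\[
 \diag(|c|)M=\begin{bmatrix}S_1&Z\\-Z^\top&S_2\end{bmatrix}
\]
with $S_1$ and $S_2$ symmetric. Since $\Pi T=T$, we have $\det M_{T,T}=\pm(1+c(T))\ne0$, so $S_2$ is invertible. Pivoting on $T$ gives the symmetric matrix
\[
 S=\begin{bmatrix}S_1+ZS_2^{-1}Z^\top&ZS_2^{-1}\\S_2^{-1}Z^\top&S_2^{-1}\end{bmatrix}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dynamics}]
By the Malgrange preparation theorem~\cite{arnold}, near the origin $G$ is a nonvanishing function times a polynomial $p_u\in\Po_{n+1}$ whose coefficients are smooth in $u$. A translation of $y$ depending on $u$ brings $p_u$ into $\Po^0_{n+1}$. Theorem~\ref{thm:scalar} supplies $\bar q(u)$ and increasing homeomorphisms that match the sign of $G$ with that of $\pm g_n$. The oriented phase portrait of a Lipschitz scalar equation is determined by the sign of its right-hand side.
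\end{proof}

\begin{thebibliography}{99}

\bibitem{cottle} R.~W. Cottle, J.-S. Pang, and R.~E. Stone, \emph{The Linear Complementarity Problem}. SIAM, 2009.

\bibitem{mcf} F.~A. Miranda-Villatoro, F.~Casta\~nos, and A.~Franci, ``Equivalence of linear complementarity problems: theory and application to nonsmooth bifurcations,'' arXiv:2108.06917.

\bibitem{thom} R.~Thom, \emph{Structural Stability and Morphogenesis}. Benjamin, 1975.

\bibitem{arnold} V.~I. Arnold, S.~M. Gusein-Zade, and A.~N. Varchenko, \emph{Singularities of Differentiable Maps}, vol.~1. Birkh\"auser, 1985.

\bibitem{golubitsky} M.~Golubitsky and D.~G. Schaeffer, \emph{Singularities and Groups in Bifurcation Theory}, vol.~I. Springer, 1985.

\bibitem{cmf} F.~Casta\~nos, F.~A. Miranda-Villatoro, and A.~Franci, ``A notion of equivalence for linear complementarity problems with application to the design of non-smooth bifurcations,'' in \emph{21st IFAC World Congress}, 2020, arXiv:1911.03774.

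\bibitem{eaves} B.~C. Eaves and C.~E. Lemke, ``Equivalence of LCP and PLS,'' \emph{Mathematics of Operations Research}, vol.~6, pp.~475--484, 1981.

\bibitem{verona} A.~Verona, \emph{Stratified Mappings: Structure and Triangulability}, Lecture Notes in Mathematics 1102. Springer, 1984.

\bibitem{shiota} M.~Shiota, ``Thom's conjecture on triangulations of maps,'' \emph{Topology}, vol.~39, pp.~383--399, 2000.

\bibitem{ksw} G.~Katz, B.~Shapiro, and V.~Welker, ``Spaces of polynomials with constrained real divisors, II. (Co)homology \& stabilization,'' arXiv:2112.15205.

\bibitem{shapiro} B.~Shapiro, ``Discriminants of convex curves are homeomorphic,'' \emph{Proceedings of the American Mathematical Society}, vol.~126, pp.~1923--1930, 1998.

\bibitem{viro} O.~Viro, ``Dequantization of real algebraic geometry on logarithmic paper,'' in \emph{European Congress of Mathematics (Barcelona, 2000)}, vol.~I. Birkh\"auser, 2001.

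\end{thebibliography}
\end{document}
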